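\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Group strategyproof rationing of indivisible goods\\ in a general network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a publicly known network exchange indivisible units with their neighbors, and have private single-peaked preferences over how many units they exchange. If nobody may exceed her reported peak, efficiency and strategyproofness conflict already on a triangle. We show that the conflict disappears if an agent can be given one unit more than her peak in place of one unit less, when she prefers this. For every capacitated network we give a polynomial time lottery mechanism that asks each agent for her peak and one further bit. It is efficient in the sense of stochastic dominance, individually rational ex post, and group strategyproof for all single-peaked expected utilities. Measuring an agent's share by her peak minus her distance from it, the mechanism Lorenz dominates every efficient, individually rational and strategyproof mechanism, both ex ante and ex post. The efficiency and incentive results hold whenever the feasible allocations form a jump system. In contrast, for each $k\ge3$ there is a directed network in which, with exchange cycles of length at most $k$, no mechanism is ex post efficient, ex post individually rational and strategyproof, even with randomization.
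\end{abstract}

\section{Introduction}

When a divisible good is rationed among agents with single-peaked preferences, the planner does not have to choose between efficiency, fairness and incentives. Sprumont's uniform rule~\cite{spr} has all three. Bochet et al.~\cite{bims,bim} extend it to bipartite networks, where their egalitarian mechanism is strategyproof and selects a Lorenz dominant allocation. Chandramouli and Sethuraman~\cite{cs1} prove that no coalition can manipulate this mechanism by misreporting peaks. Moulin~\cite{moulin} shows that such results are instances of a general theorem: an efficient, fair and group strategyproof rule exists whenever the feasible allocations form a closed \emph{convex} set. Chen~\cite{chen} has recently characterized Moulin's rule by individual incentives on compact symmetric convex sets with a fixed total.

For a single stock of indivisible goods, lotteries restore convexity. One rounds the uniform allocation at random, and the good properties survive; see Ehlers and Klaus~\cite{ek} and Hatsumi and Serizawa~\cite{hs}. Rounding also works in bipartite networks, because flow polytopes are integral. It fails in general networks. Three mutually linked agents can each exchange one unit of a divisible good, but with indivisible units the total is even, and in every realization someone misses her peak.

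Chandramouli and Sethuraman~\cite{cs} ask for a fair and strategyproof mechanism in this setting. They construct a Lorenz dominant lottery over maximum b-matchings in uncapacitated networks, and observe that no lottery over maximum b-matchings elicits peaks truthfully. In the triangle with unit peaks, some agent risks getting nothing. By reporting a peak of two she receives two units for sure, which she may prefer.

Our starting point is that this agent lies to obtain an amount that the mechanism is forbidden to give her when she is truthful. Yet whenever she is the one left out, she can be given two units without changing the amount that anyone else receives. We show that offering such choices is all that is needed, in every network and against every coalition. The model is related to three other lines of work.

\begin{itemize}
\item \textbf{Connection to kidney exchange.} With unit peaks, the Lorenz dominant lottery is that of Roth et al.~\cite{rsu}, which extends the bipartite solution of Bogomolnaia and Moulin~\cite{bm}. There the demands are known and the links are private. Here the links are known and the demands are private. When agents rank their partners, bounds on the length of exchange cycles are known to cause impossibilities~\cite{nr}. Our agents care only about quantity, and pairwise exchange behaves differently from longer cycles.

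\item \textbf{Connection to jump systems.} Degree sequences of subgraphs are a basic example of the jump systems of Bouchet and Cunningham~\cite{bc}. Lov\'asz~\cite{lov} studies the points of a jump system nearest to a box, generalizing parts of the Gallai--Edmonds theory. Our Lemmas~\ref{l:between}--\ref{l:round} belong to that circle of ideas, and we prove them in the form we need. The existence of Lorenz dominant points in base polytopes is due to Fujishige~\cite{fuj} and Dutta and Ray~\cite{dr}; Frank and Murota~\cite{fm} develop the integer counterpart.

\item \textbf{Connection to voting with gaps.} When the range of a strategyproof voting rule has a gap, the rule may use a voter's comparison of the two ends of the gap; see Barber\`a and Jackson~\cite{bj}. Our extra bit is a comparison of this kind. In a network, however, the gaps that an agent faces depend on the other reports, and a coalition can create or remove them.
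\end{itemize}

\noindent\textbf{Our Contributions.} We define the \emph{adjusted egalitarian mechanism} for every jump system of feasible allocations. This covers networks with arbitrary edge capacities, as well as integer flows with many sources and sinks.

Our main result is that the mechanism is efficient and group strategyproof, and that there is no envy between agents in interchangeable positions (Theorems~\ref{t:eff} and~\ref{t:gsp}). Trade is voluntary whenever no trade is feasible. The incentive property is the strong one, under which members of a coalition may be indifferent, and it needs no assumption on attitudes to risk. This is a counterpart of Moulin's theorem for feasible sets with holes, where rounding a divisible rule is not possible.

In a network, the mechanism runs in polynomial time and exceeds a peak by at most one unit, and only at the agent's request. Its shares are Lorenz dominant, ex ante and ex post, among all ex post efficient, voluntary and strategyproof mechanisms. This determines the welfare of every agent (Theorems~\ref{t:lorenz} and~\ref{t:char}). The extra bit is needed exactly when the network is not bipartite (Proposition~\ref{p:bit}).

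Finally, pairwise exchange is the only bound on cycle length for which such a result holds in all networks. For every bound $k\ge 3$, ex post efficiency, voluntary trade and individual strategyproofness are incompatible in some network with $2k-1$ agents (Theorem~\ref{t:cycles}).

Section~\ref{s:model1} describes the mechanism and proves its efficiency and fairness. Section~\ref{s:strategic} treats incentives, and Section~\ref{s:model2} treats longer cycles. The appendix covers computation and a converse on the role of jump systems.

\section*{Definitions}

There is a finite set $V$ of $n$ agents and a publicly known nonempty set $J\subseteq\Z^V$ of feasible allocations. Agent $i$ has a private utility $u_i:\Z\to\R$ that strictly increases up to her \emph{peak} $b_i\in\Z$ and strictly decreases after it. We extend $u_i$ to $\R$ by linear interpolation. A \emph{lottery} is a finitely supported random element of $J$, and agents maximize expected utility. A \emph{mechanism} assigns a lottery to each profile $u$.

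We write $\chi_i$ for the $i$th unit vector and $\|\cdot\|$ for the $\ell_1$ norm. The box $[x,y]$ consists of the vectors whose $i$th coordinate lies between $x_i$ and $y_i$ for every $i$. Here and below, ``between'' includes the endpoints and allows either order.

\medskip\noindent\underline{\textbf{Efficiency:}} An allocation is \emph{Pareto optimal} if no allocation in $J$ is weakly better for all agents and strictly better for one. A lottery is \emph{ex post efficient} if all its realizations are Pareto optimal. A lottery $X$ is \emph{efficient} if there is no lottery $Y$ such that $u_i(Y_i)$ first-order stochastically dominates $u_i(X_i)$ for all $i$, strictly for some $i$. This implies ex post efficiency. The comparison is with all of $J$, including allocations above the peaks.

\medskip\noindent\underline{\textbf{Voluntary Trade:}} A lottery $X$ is \emph{voluntary} (ex post individually rational) if $u_i(X_i)\ge u_i(0)$ for all $i$ in every realization. A mechanism has one of these properties if all its lotteries do.

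\medskip\noindent\underline{\textbf{Lorenz Dominance:}} Let $L_k(z)$ be the sum of the $k$ smallest coordinates of $z\in\R^V$, with $L_0=0$. Then $z$ \emph{Lorenz dominates} $w$ if $L_k(z)\ge L_k(w)$ for all $k$.

\medskip\noindent\underline{\textbf{No Envy:}} Agents $i$ and $j$ are \emph{interchangeable} if swapping coordinates $i$ and $j$ maps $J$ to itself. Agent $i$ \emph{does not envy} $j$ at $X$ if $\E u_i(X_i)\ge\E u_i(X_j)$.

\medskip\noindent\underline{\textbf{Strategyproofness:}} A mechanism is \emph{group strategyproof} if no coalition can change its reports so that all its members weakly gain and one strictly gains, in true expected utility. It is \emph{strategyproof} if this holds for coalitions of size one.

\section{Model 1: Pairwise exchange and jump systems}\label{s:model1}

\subsection*{\underline{b-matchings and jump systems}}

A \emph{network} is a graph on $V$ in which each edge has a positive integer or infinite capacity. An exchange assigns to each edge $ij$ a nonnegative integer $f_{ij}$ within its capacity, and gives agent $i$ the amount $x_i=\sum_j f_{ij}$. The set $J$ consists of these vectors $x$, and peaks are nonnegative. An exchange with $x\le b$ is a b-matching.

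A \emph{step from $x$ toward $y$} is a vector $s=\pm\chi_i$ with $x+s\in[x,y]$. A nonempty set $J\subseteq\Z^V$ is a \emph{jump system} if it satisfies the following axiom.
\begin{quote}
For all $x,y\in J$ and every step $s$ from $x$ toward $y$, either $x+s\in J$, or $x+s+t\in J$ for some step $t$ from $x+s$ toward $y$.
\end{quote}
The degree sequences of the spanning subgraphs of a multigraph form a jump system~\cite{bc}. So does the feasible set of any network: replace capacities by parallel edges, and note that any two exchanges use only finitely many of them. Other examples are the integer points of integral polymatroids and base polytopes~\cite{bc}, and hence the vectors of net supplies of integer flows in a capacitated directed graph.

Throughout Sections~\ref{s:model1} and~\ref{s:strategic}, $J$ is a jump system.

\subsection*{\underline{Pareto Optimality}}

For $b\in\Z^V$, let
\[
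\rho(b)=\min_{x\in J}\|x-b\|,\qquad F(b)=\{x\in J:\|x-b\|=\rho(b)\}.
\]
The finite set $F(b)$ consists of the allocations with the least total rationing.

\begin{lemma}\label{l:between}
Let $y\in J$. If $x\in F(b)$ is not in $[y,b]$, then $F(b)\cap[x,y]$ contains a point other than $x$. Consequently $F(b)\cap[y,b]\ne\emptyset$, and at any profile with peaks $b$, every Pareto optimal allocation is in $F(b)$.
\end{lemma}

\begin{proof}
Choose $i$ such that $x_i$ is not between $y_i$ and $b_i$. The step $s$ from $x$ toward $y$ in coordinate $i$ is also a step toward $b$, so $x+s\notin J$. The axiom gives $x+s+t\in J\cap[x,y]$. This point differs from $x$ and has distance at most $\rho(b)$ from $b$, which proves the first claim. A point of $F(b)$ nearest to $y$ must therefore lie in $[y,b]$. If $y\notin F(b)$, that point Pareto dominates $y$.
\end{proof}

\subsection*{\underline{Rigid and Flexible Agents}}

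To \emph{reflect} $x$ at $b_i$ is to replace $x_i$ by $2b_i-x_i$, keeping all other coordinates. The next lemma takes the place of the Gallai--Edmonds decomposition.

\begin{lemma}\label{l:cross}
Let $x\in F(b)$, and let $y\in J$ satisfy $\|y-b\|\le\rho(b)+1$. If $x_i$ and $y_i$ lie strictly on opposite sides of $b_i$, then $|x_i-b_i|=1$ and the reflection of $x$ at $b_i$ belongs to $F(b)$.
\end{lemma}

\begin{proof}
Say $x_i<b_i<y_i$. Among the points $z\in J$ with $z_i>b_i$ and $\|z-b\|\le\rho(b)+1$, choose one nearest to $x$.

Suppose some step $s$ from $z$ is toward both $x$ and $b$, and satisfies $(z+s)_i>b_i$. By the choice of $z$ we have $z+s\notin J$. So $w=z+s+t\in J$ for a further step $t$ toward $x$. Now $\|w-b\|\le\|z-b\|$ and $w$ is nearer to $x$ than $z$ is, so $w_i\le b_i$. This forces $t=-\chi_i$, which is a step toward $b$. Then $\|w-b\|=\|z-b\|-2<\rho(b)$, a contradiction.

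There is thus no such step. This means that $z_i=b_i+1$, and that $z_j$ is between $x_j$ and $b_j$ for all $j\neq i$. Hence
\[
\rho(b)\le\|z-b\|\le 1+\sum_{j\ne i}|x_j-b_j|\le\|x-b\|=\rho(b).
\]
Equality throughout gives $x_i=b_i-1$ and $z=x+2\chi_i\in F(b)$.
\end{proof}

Call agent $i$ \emph{flexible} at $b$ if $F(b)$ has points strictly on both sides of $b_i$ in coordinate $i$, and \emph{rigid} otherwise. By Lemma~\ref{l:cross}, a flexible agent is within one unit of her peak throughout $F(b)$, and $F(b)$ is closed under reflection at $b_i$. Reflection preserves the distance to $b$, so we have the following test:
\begin{equation}\label{test}
\text{if } x\in F(b),\ x_i\ne b_i,\text{ then } i \text{ is flexible at } b \iff \text{the reflection of $x$ at $b_i$ is in } J.
\end{equation}

The \emph{fold} $\pi^b=(\pi^b_i)_{i\in V}$ puts each flexible agent on the side of her peak that faces the origin:
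\[
\pi^b_i(t)=\begin{cases}
t & \text{if $i$ is rigid at $b$},\\
b_i-|t-b_i| & \text{if $i$ is flexible at $b$ and } b_i>0,\\
b_i+|t-b_i| & \text{if $i$ is flexible at $b$ and } b_i\le0.
\end{cases}
\]
Put $Q(b)=\pi^b(F(b))=\{x\in F(b):\pi^b(x)=x\}$. We show next that folding removes the obstacle to rounding.

A lottery $X$ is \emph{adjacent} if each $X_i$ takes only the values $\lfloor\E X_i\rfloor$ and $\lceil\E X_i\rceil$. For such a lottery,
\begin{equation}\label{adj}
\E g(X_i)=g(\E X_i)\quad\text{whenever $g$ is affine between consecutive integers.}
\end{equation}
This applies to utilities, to folds, and to the distance from an integer.

A nonempty set $D\subseteq\Z^V$ is \emph{M-convex} if, whenever $d,d'\in D$ and $d_i>d'_i$, there is $j$ with $d_j<d'_j$ and $d-\chi_i+\chi_j\in D$. We use the standard fact that $j$ can then be chosen so that $d'+\chi_i-\chi_j\in D$ as well~\cite[Chapter~4]{murota}.

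\begin{lemma}\label{l:round}
Every point of $\conv Q(b)$ is the mean of an adjacent lottery on $Q(b)$.
\end{lemma}

\begin{proof}
In each coordinate $j$, the set $Q(b)$ lies weakly on one side of $b_j$. So the map $d(x)=(|x_j-b_j|)_{j\in V}$ acts on $Q(b)$ as an integer translation followed by changes of sign. It suffices to prove the claim for $D=d(Q(b))$.

Let $x,y\in Q(b)$ with $d_i(x)>d_i(y)$. The step $s$ from $x$ toward $y$ in coordinate $i$ is toward $b$, so $x+s\notin J$. Hence $x+s+t\in J$ for a further step $t$ toward $y$. This step must lead away from $b$, so it is in a coordinate $j$ with $d_j(x)<d_j(y)$. The new point lies in $F(b)\cap[x,y]\subseteq Q(b)$. Thus $D$ is M-convex.

Among the distributions on $D$ with a given mean, take one that minimizes the expected sum of squared coordinates. Suppose $d,d'$ in its support have $d_i\ge d'_i+2$. With $j$ as above, shift the same small probability from $d$ to $d-\chi_i+\chi_j$ and from $d'$ to $d'+\chi_i-\chi_j$. The mean is unchanged, and the objective falls at the rate $2(d_i-d'_i-1)+2(d'_j-d_j-1)>0$. This is a contradiction, so the distribution is adjacent.
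\end{proof}

\subsection*{\underline{Adjusted Egalitarian Mechanism: Description and Properties}}

\noindent\underline{\textbf{Step 1:}} \emph{Equalize.} Let $e=e(b)$ be the unique minimizer of $\sum_i z_i^2$ over $\conv Q(b)$.

\smallskip\noindent\underline{\textbf{Step 2:}} \emph{Round.} Draw $Z$ from an adjacent lottery on $Q(b)$ with mean $e$.

\smallskip\noindent\underline{\textbf{Step 3:}} \emph{Adjust.} A flexible agent $i$ who strictly prefers $2b_i-Z_i$ to $Z_i$ receives $2b_i-Z_i$. Every other agent $i$ receives $Z_i$.

\medskip
The outcome is in $F(b)$, since reflections can be applied one after another. Besides the peaks, the mechanism uses one bit from each agent, which compares $b_i-1$ with $b_i+1$.

\medskip\noindent\textbf{Example:} The following network is part of the example in~\cite{cs}. Agents $1,2,3$ form a triangle, and agent $6$ is linked to $2$, $4$ and $5$. Capacities are infinite and $b=(2,3,2,4,4,5)$. Then $e=(2,\frac73,2,\frac73,\frac73,5)$. Step~2 gives three units to one of the agents $2,4,5$, chosen uniformly, and two units to the other two. Agent $2$ is flexible, while $4$ and $5$ are rigid. If agent $2$ draws two units and prefers four, she exchanges two units with each of agents $1$ and $3$, who stop exchanging with each other.

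\medskip
The \emph{options} of agent $i$ at $b$ are $e_i$ and, if she is flexible, $2b_i-e_i$. For any vector $a$ of options, reflecting the appropriate coordinates of $Z$ gives an adjacent lottery on $F(b)$ with mean $a$. The mechanism selects such a lottery. Its mean, denoted $m=m(u)$, gives each agent a best option, and by~\eqref{adj} her expected utility is $u_i(m_i)$.

The next lemma says that the peak of a rationed rigid agent can be pushed arbitrarily far away. It is a version of the invariance used for bipartite networks in~\cite{cs2}. The triangle shows that it is false for flexible agents.

\begin{lemma}\label{l:push}
Let $e=e(b)$, and let $L>\max_i|b_i|$ be an integer. Define the \emph{pushed peaks} $c$ by
\[
c_i=\begin{cases}
L&\text{if $i$ is rigid at $b$ and } e_i<b_i,\\
-L&\text{if $i$ is rigid at $b$ and } e_i>b_i,\\
b_i&\text{otherwise.}
\end{cases}
\]
Then $F(b)\subseteq F(c)$ and $e(c)=e$. An agent with $e_i\ne b_i$ is flexible at $c$ if and only if she is flexible at $b$. In particular, $c_i=b_i$ whenever $i$ is flexible at $c$, and $\pi^c_i(a_i)=e_i$ for every option $a_i$ of every agent $i$ at $b$.
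\end{lemma}

\begin{proof}
We move one peak by one unit at a time. Let $i$ be rigid with $e_i<b_i$, and put $b^+=b+\chi_i$; the case $e_i>b_i$ is the same with inequalities reversed. Some $x\in F(b)$ has $x_i<b_i$. Since $i$ is rigid, Lemma~\ref{l:cross} shows that every $y\in J$ with $y_i>b_i$ has $\|y-b\|\ge\rho(b)+2$, and so $\|y-b^+\|\ge\rho(b)+1$. If $y_i\le b_i$, then $\|y-b^+\|=\|y-b\|+1$. Therefore $\rho(b^+)=\rho(b)+1$ and
\[
F(b)=\{y\in F(b^+):y_i\le b_i\}.
\]
Agent $i$ is rigid at $b^+$, because $x_i\le b^+_i-2$. By~\eqref{test}, an agent $j\ne i$ who misses her peak at some point of $F(b)$ is flexible at $b^+$ exactly when she is flexible at $b$. This includes all $j\neq i$ with $e_j\ne b_j$. The two folds thus agree on $F(b)$, and $Q(b)=\{y\in Q(b^+):y_i\le b_i\}$. Lemma~\ref{l:round}, applied at $b^+$, now gives
\[
\conv Q(b)=\{z\in\conv Q(b^+):z_i\le b_i\}.
\]
As $e_i<b_i$, the point $e$ is a local minimizer of $\sum_j z_j^2$ on $\conv Q(b^+)$. By convexity, $e(b^+)=e$.

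The agents whose peaks are to be moved remain rigid, so we can repeat this until we reach $c$. For the last assertion, note that $\pi^c_i=\pi^b_i$ if $e_i\ne b_i$, and that $a_i=e_i=c_i$ if $e_i=b_i$.
\end{proof}

\begin{theorem}\label{t:eff}
On every jump system, the adjusted egalitarian mechanism is efficient. If all utilities are concave, no lottery Pareto dominates its outcome in expected utility. If $0\in J$, then $Z\in[0,b]$ in every realization and the mechanism is voluntary.
\end{theorem}

\begin{proof}
Let $X$ be the selected lottery and $Y$ any lottery. Choose $L$ larger than the absolute values of all peaks and of all values taken by the $X_i$ and $Y_i$. Let $c$ be the pushed peaks. Suppose first that each $u_i$ is concave on $[-L,L]$. We claim that
\begin{equation}\label{gain}
\E u_i(Y_i)\ge u_i(m_i)\quad\Longrightarrow\quad\E|Y_i-c_i|\le|m_i-c_i|,
\end{equation}
and that the second inequality is strict if the first is.

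If $e_i=b_i$, the hypothesis forces $Y_i=b_i$ surely. If $i$ is rigid and $e_i<b_i$, Jensen's inequality gives $u_i(\E Y_i)\ge u_i(m_i)$. Hence $\E Y_i\ge m_i$, strictly so in the strict case, while $|Y_i-c_i|=L-Y_i$. A rigid agent with $e_i>b_i$ is treated symmetrically. If $i$ is flexible, put $\gamma=u_i(b_i)-\max\{u_i(b_i-1),u_i(b_i+1)\}>0$. Concavity gives $u_i(t)\le u_i(b_i)-\gamma|t-b_i|$ on $[-L,L]$, with equality at $t=m_i$ because of Step~3. Since $c_i=b_i$, this proves~\eqref{gain}.

If $Y$ Pareto dominated $X$ in expected utility, summing~\eqref{gain} would give
\[
\E\|Y-c\|<\|m-c\|=\E\|X-c\|=\rho(c),
\]
by~\eqref{adj} and Lemma~\ref{l:push}. This is impossible.

For general utilities, put $v_i(t)=-\exp(-Ku_i(t))$ at integers $t$. Every integer has a neighbor of strictly lower utility, so $v_i$ is concave on $[-L,L]$ for large $K$. The mechanism selects the same lottery at $v$ as at $u$. A stochastic dominance improvement at $u$ would be an improvement in expected utility at $v$, which we have excluded.

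Now let $0\in J$, and suppose a realization $x$ of $Z$ is outside $[0,b]$. Lemma~\ref{l:between} gives $x'\in F(b)\cap[x,0]$ with $x'\ne x$. Folding does not increase the absolute value of a coordinate. Replacing the realization $x$ by $\pi^b(x')$ therefore gives a lottery $Z'$ on $Q(b)$ with
\[
|\E Z'_j|\le\E|Z'_j|\le\E|Z_j|=|e_j|\quad\text{for all } j,
\]
and the middle inequality is strict for some $j$. This contradicts the choice of $e$. So $Z\in[0,b]$ and $u_i(Z_i)\ge u_i(0)$. Step~3 can only raise utilities.
\end{proof}

\subsection*{\underline{Lorenz Dominance}}

In this subsection $0\in J\subseteq\Z^V_+$ and $b\ge0$, as in every network. Call $x\in J$ \emph{capped} if $x\le b$, and let $B(b)$ be the set of capped allocations with the largest total. In a network these are the allocations of the maximum b-matchings. By Lemma~\ref{l:between}, $B(b)=F(b)\cap[0,b]$, and every capped allocation lies weakly below a point of $B(b)$.

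The \emph{share} of agent $i$ at $x$ is $b_i-|x_i-b_i|$. It equals $x_i$ if she does not exceed her peak, and it counts one unit too many as one unit too few. By Theorem~\ref{t:eff}, the vector of shares under our mechanism is $Z$.

\begin{theorem}\label{t:lorenz}
Let $J$ be a jump system with $0\in J\subseteq\Z_+^V$, and let $b\ge0$. The share vector of the adjusted egalitarian mechanism always lies in $B(b)$. Moreover,
\begin{itemize}
\item[(a)] its mean Lorenz dominates the mean of every lottery over capped allocations, and
\item[(b)] each of its realizations Lorenz dominates every capped allocation.
\end{itemize}
\end{theorem}

\begin{proof}
Flexible agents have positive peaks, so $B(b)=Q(b)\cap[0,b]$. By Theorem~\ref{t:eff}, $Z\in B(b)$, and so $e$ minimizes $\sum_i z_i^2$ on $\conv B(b)$. The exchange in the proof of Lemma~\ref{l:round} stays in $[x,y]$, so $b-B(b)$ is M-convex, and hence so is $B(b)$. The convex hull of a finite M-convex set is the base polytope of a submodular function~\cite[Chapter~4]{murota}. The point of least Euclidean norm in a base polytope Lorenz dominates all its points~\cite{fuj,dr}. This proves~(a).

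For~(b), let $\phi_t(z)=\sum_i\min\{z_i,t\}$. Sorting the coordinates shows that
\[
\phi_t(z)=\min_{0\le k\le n}\{L_k(z)+(n-k)t\},\qquad
L_k(z)=\max_{t\in\Z}\{\phi_t(z)-(n-k)t\},
\]
the second identity being for integer vectors $z$. Fix $t\in\Z$. By~\eqref{adj}, part~(a) and the first identity, $\E\phi_t(Z)=\phi_t(e)\ge\phi_t(y)$ for every capped $y$. Since $Z$ is itself capped, every realization maximizes $\phi_t$ over the capped allocations. The second identity gives~(b).
\end{proof}

In an uncapacitated network, $e$ is therefore the Lorenz dominant profile studied in~\cite{cs}.

\section{Strategic Issues}\label{s:strategic}

\subsection*{\underline{Peak Group Strategyproofness and No Envy}}

We compare two profiles in a way that is symmetric between them. Both group strategyproofness and no envy follow from this comparison.

\begin{lemma}\label{l:compare}
Let $u,u'$ be profiles with peaks $b,b'$, and put $m=m(u)$ and $m'=m(u')$. Suppose $V$ is partitioned into sets $V_0,V_1,V_2$ such that
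\[
b_i=b'_i\ \ (i\in V_0),\qquad u_i(m'_i)\ge u_i(m_i)\ \ (i\in V_1),\qquad u'_i(m_i)\ge u'_i(m'_i)\ \ (i\in V_2).
\]
Then all these inequalities are equalities.
\end{lemma}

\begin{proof}
Let $e=e(b)$ and $e'=e(b')$. Choose an integer $L$ larger than all $|b_i|,|b'_i|,|m_i|,|m'_i|$. Let $c,c'$ be the pushed peaks of $b,b'$, and write $\pi=\pi^c$ and $\pi'=\pi^{c'}$.

\medskip\noindent\emph{Choice of options.} We choose for each agent an option $a_i$ at $b$ and an option $a'_i$ at $b'$. For $i\in V_0$, take $a_i=e_i$ and $a'_i=e'_i$. For $i\in V_1$, take $a'_i=m'_i$ and choose $a_i$ so that
\begin{equation}\label{toward}
a'_i\text{ lies between } a_i\text{ and } c_i.
\end{equation}
This is possible because $u_i$ rates $m'_i$ at least as high as every option at $b$. Indeed, if $e_i=b_i$ then $m'_i=b_i$. If $i$ is rigid at $b$, then $e_i<b_i$ implies $e_i\le m'_i<L$, and $e_i>b_i$ implies $-L<m'_i\le e_i$. If $i$ is flexible at $b$, then $m'_i$ lies between her two options, and we take the one on the same side of $b_i$ as $m'_i$. For $i\in V_2$, symmetrically, take $a_i=m_i$ and choose $a'_i$ so that $a_i$ lies between $a'_i$ and $c'_i$.

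Let $I=\{i:a_i\ne a'_i\}$. It suffices to prove $I\subseteq V_0$. For then $m'_i$ is an option at $b$ for each $i\in V_1$, so that $u_i(m'_i)\le u_i(m_i)$, and likewise for $V_2$.

Let $X$ and $X'$ be adjacent lotteries on $F(b)\subseteq F(c)$ and $F(b')\subseteq F(c')$, with means $a$ and $a'$ respectively.

\medskip\noindent\emph{Both lotteries are supported on $F(c)\cap F(c')$.} Put
\[
\delta_i=\bigl(|a'_i-c_i|-|a_i-c_i|\bigr)+\bigl(|a_i-c'_i|-|a'_i-c'_i|\bigr).
\]
For $i\in V_1$, the first bracket equals $-|a_i-a'_i|$ by~\eqref{toward}, so $\delta_i\le0$ by the triangle inequality. The case $i\in V_2$ is symmetric. For $i\in V_0$, the common peak $b_i$ lies between $a_i$ and $c_i$, so the first bracket is at most $|a'_i-b_i|-|a_i-b_i|$. In the same way, the second bracket is at most the negative of this number. So $\delta_i\le0$ for all $i$. On the other hand, by~\eqref{adj},
\[
\sum_i\delta_i=\bigl(\E\|X'-c\|-\rho(c)\bigr)+\bigl(\E\|X-c'\|-\rho(c')\bigr),
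\]
and both terms are nonnegative. Hence both vanish, which proves the claim, and every $\delta_i$ is zero.

\medskip\noindent\emph{The folds are compatible.} We show that
\begin{equation}\label{compat}
\pi_i(a'_i)=e'_i\quad\text{and}\quad\pi'_i(a_i)=e_i\qquad\text{for all } i\in I.
\end{equation}
Let $i\in I\cap V_0$. By symmetry it is enough to show $\pi_i(e'_i)=e'_i$. This is clear if $i$ is rigid at $c$. Otherwise $c_i=b_i=b'_i$, and we may assume $e'_i\ne b_i$. Then some realization $y$ of $X'$ has $y_i\ne b_i$. Since $y\in F(c)$, its reflection at $b_i$ is in $J$. Since $y\in F(b')$, the test~\eqref{test} shows that $i$ is flexible at $b'$. So $\pi_i=\pi^{b'}_i$, and this map fixes $e'_i$.

Next let $i\in I\cap V_1$; the case of $V_2$ is symmetric. From $\delta_i=0$ and~\eqref{toward}, $a'_i$ also lies between $a_i$ and $c'_i$. Suppose that
\begin{equation}\label{side}
a_i<a'_i\le\min\{c_i,c'_i\};
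\end{equation}
the only other possibility is the mirror image, and it is handled in the same way. Take a realization $x$ of $X$ with $x_i\le a_i$. If $i$ is flexible at $c$, then $x_i=c_i-1$ and $x+2\chi_i\in J$. We have $c'_i\ge x_i+1=c_i$. If $c'_i>c_i$, then $x+2\chi_i$ is nearer to $c'$ than $x$ is, contrary to $x\in F(c')$. So $c'_i=c_i$, and by~\eqref{test} agent $i$ is flexible at $c'$. The same argument applies with $c$ and $c'$ interchanged. Thus $i$ is either rigid at both, or flexible at both with $c_i=c'_i$. In either case $\pi_i=\pi'_i$. Lemma~\ref{l:push} gives $\pi_i(a_i)=e_i$ and $\pi'_i(a'_i)=e'_i$, and~\eqref{compat} follows.

\medskip\noindent\emph{Conclusion.} The lottery $\pi(X')$ is supported on $Q(c)$, and its mean is $\pi(a')$ by~\eqref{adj}. The $i$th coordinate of this mean is $e'_i$ for $i\in I$, and $\pi_i(a_i)=e_i$ for $i\notin I$. Since $e=e(c)$ minimizes the sum of squares on $\conv Q(c)$,
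\[
\sum_{i\in I}e_i^2\le\sum_{i\in I}(e'_i)^2.
\]
The lottery $\pi'(X)$ gives the reverse inequality. So $\pi(a')$ is also a minimizer, and by uniqueness $\pi(a')=e=\pi(a)$. If $i\in I\cap V_1$, then $a_i$ and $a'_i$ are distinct and lie weakly on the same side of $c_i$, by~\eqref{toward}. But $\pi_i$ is injective on each side of $c_i$, a contradiction. So $I\cap V_1=\emptyset$, and symmetrically $I\cap V_2=\emptyset$.
\end{proof}

\begin{theorem}\label{t:gsp}
On every jump system, and in particular in every capacitated network, the adjusted egalitarian mechanism is group strategyproof. No agent envies an agent with whom she is interchangeable.
\end{theorem}

\begin{proof}
Suppose a coalition $S$ changes the true profile $u$ to $u'$ and no member loses. By Lemma~\ref{l:compare} with $V_1=S$ and $V_0=V\setminus S$, no member gains.

Let $i$ and $j$ be interchangeable, and suppose $u_i(m_j)>u_i(m_i)$. Obtain $u'$ by swapping their utilities. The definition of $m$ does not depend on the names of the agents, so $m'_i=m_j$ and $m'_j=m_i$. Then $u_i(m'_i)>u_i(m_i)$ and $u'_j(m_j)>u'_j(m'_j)$. This contradicts Lemma~\ref{l:compare} with $V_1=\{i\}$ and $V_2=\{j\}$.
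\end{proof}

In a network, Step~3 does nothing if every agent weakly prefers $b_i-1$ to $b_i+1$. So on this domain, the unadjusted egalitarian lottery over maximum b-matchings, rounded as in Step~2, is already group strategyproof. The domain includes all utilities that are symmetric about the peak.

\subsection*{\underline{Characterization}}

Every ex post efficient, voluntary and strategyproof mechanism has the same form as ours: it draws a maximum b-matching and lets the flexible agents choose a side.

\begin{theorem}\label{t:char}
Let $J$ be a jump system with $0\in J\subseteq\Z^V_+$, and let peaks be nonnegative. Let $\psi$ be an ex post efficient, voluntary and strategyproof mechanism. Then the share vector of $\psi$ always lies in $B(b)$. Hence the shares of the adjusted egalitarian mechanism Lorenz dominate those of $\psi$, in expectation and for every pair of realizations. If the shares of $\psi$ also have properties (a) and (b) of Theorem~\ref{t:lorenz}, the two mechanisms give every agent the same expected utility.
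\end{theorem}

\begin{proof}
By Lemma~\ref{l:between}, $\psi$ selects lotteries on $F(b)$. Suppose a rigid agent $i$ exceeds her peak with positive probability. Then $y_i\ge b_i$ for all $y\in F(b)$. Let her report a utility with the same peak under which $b_i+1$ is worse than $0$. The set $F(b)$ is unchanged, so voluntary trade gives her exactly $b_i$ for sure. This contradicts strategyproofness. Thus only flexible agents exceed their peaks. The share vector $S$ of $\psi$ is then the fold of the outcome, and lies in $F(b)\cap[0,b]=B(b)$. The dominance claims follow from Theorem~\ref{t:lorenz}.

Suppose $S$ has properties (a) and (b). Two vectors that Lorenz dominate each other agree up to the order of their coordinates. So $\E S\in\conv B(b)$ has the same Euclidean norm as $e$, which gives $\E S=e$. For the same reason, $\sum_iS_i^2=\sum_iZ_i^2$ for all realizations. Among integer random variables with a given mean, the second moment is minimized only by the distribution on the floor and the ceiling of the mean. Hence $S_i$ and $Z_i$ have the same distribution for each $i$. Under both mechanisms a rigid agent receives her share. A flexible agent who misses her peak receives a best amount among $b_i-1$ and $b_i+1$, since otherwise a reflection would be a Pareto improvement.
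\end{proof}

Neither the extra bit nor the extra unit can be dispensed with. Forbidding the extra unit has a cost that does not vanish as peaks grow.

\begin{proposition}\label{p:bit}
\begin{itemize}
\item[(a)] A network admits an ex post efficient and voluntary mechanism that depends only on peaks if and only if it is bipartite.
\item[(b)] On the uncapacitated triangle, consider a strategyproof mechanism that never exceeds a reported peak. For every odd $N\ge1$ there is a profile with peaks $(2N,N,N)$, in some order, at which its expected total is less than $11/12$ of the largest capped total.
\end{itemize}
\end{proposition}

\begin{proof}
(a) In a bipartite network the two sides receive equal totals, so $x$ and $x+2\chi_i$ are never both feasible. No agent is flexible, and our mechanism depends only on peaks. Otherwise let $b$ be $1$ on an odd cycle and $0$ elsewhere. A voluntary mechanism that depends only on peaks must select $x\le b$, since all larger amounts may be worse than $0$. By parity, some agent $i$ on the cycle has $x_i=0$. The allocation $b+\chi_i$ is feasible using edges of the cycle. It Pareto dominates $x$ when all agents on the cycle prefer $2$ to $0$.

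(b) Give all agents peak $N$, with utility $1$ at $N$, in $[0,\varepsilon]$ on $\{0,\dots,N-1\}$, and in $[1-\varepsilon,1]$ on $\{N,\dots,2N\}$. By parity some agent falls short with probability at least $1/3$, so her expected utility is at most $(2+\varepsilon)/3$. If she reports a peak of $2N$, she must therefore receive $N$ or more with probability at most $(2+\varepsilon)/(3-3\varepsilon)$. Otherwise she is at least $N+1$ units below the new peak. For small $\varepsilon$ her expected shortfall exceeds $N/3$, although $(2N,N,N)$ is feasible and has total $4N$.
\end{proof}

\subsection*{\underline{Links}}

Our incentive results assume that the network is known, and the mechanism is not immune to the hiding of links. Take a triangle on $1,2,3$, link agent $4$ to agent $1$, and let $b=(2,1,1,1)$. Then $e=(1,1,1,1)$ and agent $1$ misses her peak. If she hides her link to $4$, she obtains her peak. The example applies equally to the unadjusted egalitarian lottery. So the link strategyproofness stated in~\cite[Theorem~2]{cs} does not hold for arbitrary peaks; we have made no use of it.

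\section{Model 2: Exchange along longer cycles}\label{s:model2}

Now let the agents be the nodes of a directed graph, and fix $k\ge2$. An exchange is a multiset of directed cycles of lengths between $2$ and $k$. Agent $i$ receives one unit for each of these cycles that passes through her. For $k=2$ this is an uncapacitated network, and all the results above apply.

\begin{theorem}\label{t:cycles}
For every $k\ge3$ there is a directed graph on $2k-1$ agents in which, with cycles of length at most $k$, no mechanism is ex post efficient, voluntary and strategyproof. This includes randomized mechanisms that use the entire utility functions.
\end{theorem}

\begin{proof}
Let $n=2k-1$. Take the integers modulo $n$, with arcs $i\to i+1$ and $i\to i+2$. The increments along a cycle add up to at least $n$, so every permitted cycle has exactly $k$ agents. The total of any allocation is thus a multiple of $k$. The cycles
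\[
(0,2,4,\dots,2k-2)\quad\text{and}\quad(0,1,3,\dots,2k-3)
\]
cover agent $0$ twice and every other agent once. By rotation, $\mathbf 1+\chi_i$ is feasible for every $i$, where $\mathbf 1$ is the all-ones vector.

Fix $\varepsilon\in(0,1)$ and two utilities with peak $1$. Both have value $0$ at $0$, value $1$ at $1$, and negative values from $3$ on. At $2$, the first has value $\varepsilon$ and the second $-\varepsilon$. For $U\subseteq V$, consider the profile in which the agents of $U$ have the first utility and the others have the second.

Let $x$ be voluntary and Pareto optimal at this profile. If some $i\in U$ has $x_i\ne1$, then $x=\mathbf 1+\chi_i$, since otherwise that allocation would dominate $x$. If there is no such $i$, voluntary trade gives $x\in\{0,1\}^V$. The zero allocation is dominated by a single cycle, and $n<2k$, so exactly $k$ agents receive $1$. Hence the agents who miss their peaks are either one member of $U$, who receives $2$, or $k-1$ agents outside $U$, who receive $0$.

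Suppose a mechanism has the three properties, and let $q_i(U)$ be the probability that $i$ misses her peak. Then
\begin{equation}\label{count}
\sum_{i\in U}q_i(U)+\frac1{k-1}\sum_{i\notin U}q_i(U)=1\qquad\text{for all } U\subseteq V.
\end{equation}
For $i\notin U$, write $q=q_i(U)$ and $q^+=q_i(U\cup\{i\})$. Strategyproofness between the two utilities requires
\[
1-q\ge1-q^+-\varepsilon q^+\qquad\text{and}\qquad1-q^++\varepsilon q^+\ge1-q,
\]
so $|q^+-q|\le\varepsilon$. Put $\theta=-1/(k-1)$. Multiply~\eqref{count} by $\theta^{|U|}$ and sum over $U$ to get
\[
(1+\theta)^n=\sum_{i\in V}\ \sum_{U\not\ni i}\theta^{|U|+1}\bigl(q_i(U\cup\{i\})-q_i(U)\bigr)\le n2^{n-1}\varepsilon.
\]
For $k\ge3$ the left side is positive and independent of $\varepsilon$. A small $\varepsilon$ gives a contradiction.
\end{proof}

For $k=2$ this graph is the triangle and $1+\theta=0$, so the obstruction vanishes.

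\section{Conclusion}

In a known network with pairwise exchange, indivisibility does not force a choice between efficiency, voluntary trade, Lorenz dominance of shares and group strategyproofness. It is enough to let a flexible agent who is rationed choose the side on which she misses her peak. With longer bounded cycles, even individual incentives conflict with efficiency and voluntary trade.

Our uniqueness result uses Lorenz dominance as an axiom. We do not know whether it can be replaced by equal treatment together with conditions that relate different networks.

\section{Appendix}

\subsection{Computation in networks}

Let capacities and peaks be written in binary. The polytope $\conv B(b)$ is the base polytope of
\[
r(S)=\max\Bigl\{\sum_{i\in S}x_i:x\in J,\ x\le b\Bigr\}.
\]
Each value of $r$ is the optimum of a weighted capacitated b-matching problem, which is solvable in polynomial time~\cite[Chapter~32]{sch}. Fujishige's decomposition algorithm~\cite{fuj}, with submodular function minimization, then finds $e$ in polynomial time.

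By Theorem~\ref{t:eff}, $e$ lies in $P=\conv B(b)\cap[\lfloor e\rfloor,\lceil e\rceil]$. The intersection of an integral base polytope with an integer box is an integral base polytope, and an M-convex set contains every integer point of its convex hull~\cite[Chapter~4]{murota}. So the vertices of $P$ are in $B(b)$. Separation over $P$ is polynomial, and hence $e$ can be written in polynomial time as a convex combination of at most $n+1$ vertices~\cite{gls}. This gives Step~2.

By~\eqref{test}, Step~3 needs one test of whether $Z+2\chi_i\in J$ for each agent with $Z_i=b_i-1$. These tests, and the construction of an exchange that realizes the final allocation, are perfect capacitated b-matching problems.

\subsection{Why jump systems}

Our mechanism always minimizes total rationing. After translating $J$, it can also be made voluntary with respect to any feasible status quo. These two properties together are available only on jump systems.

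\begin{proposition}
A nonempty set $J\subseteq\Z^V$ is a jump system if and only if, for every $\omega\in J$, some mechanism always selects allocations in $F(b)$ that every agent $i$ weakly prefers to $\omega_i$.
\end{proposition}

\begin{proof}
If $J$ is a jump system, so is $J-\omega$, and Theorem~\ref{t:eff} applies. Conversely, let $x,y\in J$, and let $s$ be a step from $x$ toward $y$. Take $\omega=y$ and peaks $b=x+s$. Choose utilities under which every amount not between $y_i$ and $b_i$ is worse than $y_i$. A selected allocation $z$ then lies in $[b,y]$ and satisfies $\|z-b\|\le\|x-b\|=1$. So either $z=x+s$, or $z=x+s+t$ for a step $t$ from $x+s$ toward $y$.
\end{proof}

\end{document}
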